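# Lower bounds for the hybrid steepest descent method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast Jung's explicit algorithm for the split feasibility problem can converge when its parameters are chosen as well as possible. For every nonincreasing square summable sequence $\{\varepsilon_n\}$, we construct a minimum norm problem in the plane, with a Slater point, on which the $n$th error is eventually at least $\varepsilon_n$ for all admissible parameters and all starting points. Under a Hölder error bound of exponent $\theta<1$, we show that the optimal worst-case order is $n^{-\theta/(4-2\theta)}$. If the inner projection of the algorithm is deleted, then Slater's condition and suitable parameters $c/n$ give square summable errors, so our first lower bound is exact for this variant. The inner projection can destroy that property. For each step size, we construct an infinite-dimensional problem with a Slater point on which no nonincreasing admissible parameter sequence gives square summable errors.

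*Keywords:* Split feasibility problem, hybrid steepest descent method, minimum norm solution, rate of convergence, lower bound, error bound.

*2020 MSC:* 47J25, 47H09, 47J20, 90C25.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$
We always suppose that $\Gamma\ne\emptyset$.

The problem goes back to Censor and Elfving [5]. Byrne's CQ algorithm [4] iterates $P_CU_\gamma$, where
$$U_\gamma=I-\gamma A^*(I-P_Q)A,\qquad 0<\gamma<2/\|A\|^2 .$$
Modifications that converge strongly were given by Wang and Xu [14] and by Dang and Gao [6]. Yao, Yang and Kang [16] found the minimum norm solution by the composite projection algorithm
$$x_{n+1}=P_CU_\gamma P_C[(1-\alpha_n)x_n].\tag{1.2}$$

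Using Yamada's hybrid steepest descent method [15], Jung [11] extended (1.2) to
$$x_{n+1}=P_CU_\gamma P_C[x_n-\alpha_nBx_n],\qquad B=\mu F-\sigma V,\tag{1.3}$$
where $F$ is strongly monotone and $F,V$ are Lipschitzian. His conditions on the parameters are

- (C1) $\alpha_n\in[0,1]$ and $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$.

We call such parameters *admissible*. They give strong convergence to the solution $x^*\in\Gamma$ of
$$\langle Bx^*,x-x^*\rangle\ge0,\qquad x\in\Gamma.\tag{1.4}$$
No rate is given in [11], and (C1) and (C2) leave much room for tuning. We shall also consider (1.3) without its inner projection:
$$x_{n+1}=P_CU_\gamma[x_n-\alpha_nBx_n].\tag{1.5}$$

We say that the SFP has an *error bound of exponent* $\theta\in(0,1]$ if, on each bounded subset of $C$, there is a constant $M$ with
$$d(x,\Gamma)\le M\,d(Ax,Q)^\theta.\tag{1.6}$$
This holds with $\theta=1$ if there is a *Slater point*, that is, a point $\bar x\in C$ with $A\bar x\in\operatorname{int}Q$.

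The familiar sharp rates for iterations of Halpern type, such as Lieder's [12], concern the fixed point residual. For the error $\|x_n-x^*\|$, the closest work is that of Barros, Guigues, Behling and Santos [2]. They obtain the bound $O(\alpha_n^{\theta/(4-2\theta)})$ for Halpern's iteration applied to Hölder regular feasibility problems in Euclidean space, with sufficiently regular parameters such as $\alpha_n=1/n$. We know of no earlier matching lower bound.

In this paper, we first carry that upper bound over to (1.3) and (1.5) (Proposition 3.1). We then prove the following results.

1. If $\theta=1$ and $\alpha_n=c/n$ with $c$ large enough, the errors of (1.5) are square summable and are $o(n^{-1/2})$ (Theorem 3.2).
2. Every nonincreasing square summable sequence is an eventual lower bound for the errors of (1.2) on some planar problem with a Slater point. For $\theta<1$, so is a multiple of $n^{-\theta/(4-2\theta)}$ on some planar problem satisfying (1.6). In each case, one problem serves for all admissible parameters and all starting points (Theorem 3.4).
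3. For each step size, there is an infinite-dimensional problem with a Slater point on which the errors of (1.2) are not square summable for any nonincreasing admissible $\{\alpha_n\}$ (Theorem 3.7).

Thus the exponent in [2] is optimal for every $\theta\in(0,1]$, even if the parameters are chosen with full knowledge of the problem. Moreover, the inner projection in (1.3) can slow the method down.

## 2. Preliminaries and lemmas

For a closed convex set $K$ and $z\in K$, let
$$N_K(z)=\{g:\langle g,y-z\rangle\le0\text{ for all }y\in K\}.$$
We use the following standard facts [3]. For $z\in K$, we have $z=P_Kx$ if and only if $x-z\in N_K(z)$. Normal cones are monotone:
$$\langle g-g',z-z'\rangle\ge0,\qquad g\in N_K(z),\ g'\in N_K(z').\tag{2.1}$$
The projection $P_K$ is firmly nonexpansive, and $U_\gamma$ is nonexpansive for $0\le\gamma\le2/\|A\|^2$.

**Lemma 2.1** ([11, 15]). *Let $F:H_1\to H_1$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $V:C\to H_1$ be $l$-Lipschitzian. Suppose that $0<\mu<2\eta/\kappa^2$, $\sigma\ge0$ and*
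$$m:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}-\sigma l>0.$$
*Then, for $B=\mu F-\sigma V$ and $t\in[0,1]$, the mapping $I-tB$ is $(1-mt)$-Lipschitzian on $C$.*

**Lemma 2.2** ([13]). *If there is a Slater point, then (1.6) holds with $\theta=1$.*

*Proof.* Let $Q$ contain the closed ball of radius $\delta$ about $A\bar x$. Take $x\in C$ with $d=d(Ax,Q)>0$. Then $A$ maps $(\delta x+d\bar x)/(\delta+d)$ to a convex combination of $P_QAx$ and $A\bar x+\delta(Ax-P_QAx)/d$, both of which lie in $Q$. Hence $d(x,\Gamma)\le d\|x-\bar x\|/\delta$. □

**Lemma 2.3.** *Let $0<\gamma<2/\|A\|^2$, and let $T$ be $P_CU_\gamma$ or $P_CU_\gamma P_C$. Put $D(v)=\|v-Tv\|+d(ATv,Q)$. There is $\nu_0>0$ such that*
$$\|Tv-z\|^2\le\|v-z\|^2-\nu_0D(v)^2,\qquad v\in H_1,\ z\in\Gamma.$$

*Proof.* Let $y$ be the point to which $U_\gamma$ is applied, and let $r=(I-P_Q)Ay$. Since $\langle r,Ay-Az\rangle\ge\|r\|^2$, we have
$$\|U_\gamma y-z\|^2\le\|y-z\|^2-\gamma(2-\gamma\|A\|^2)\|r\|^2.$$
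Each application of $P_C$ reduces the squared distance to $z$ by at least the square of its displacement. Also, $\|y-U_\gamma y\|\le\gamma\|A\|\|r\|$ and $d(ATv,Q)\le\|r\|+\|A\|\|Tv-y\|$. So $D(v)$ is at most a constant times the sum of $\|r\|$ and those displacements. □

**Lemma 2.4** (Copson's inequality, [8, Theorem 331]). *If $a_n\ge0$, then*
$$\sum_{n\ge1}\Big(\sum_{k\ge n}a_k\Big)^2\le4\sum_{n\ge1}n^2a_n^2.$$

**Lemma 2.5** ([9, Chapter D]). *Let $\psi$ be the maximum of a compact family of affine functions on $\mathbb R^d$. Then $\partial\psi(y)$ is the convex hull of the gradients of the functions that are active at $y$, that is, equal to $\psi$ there. The normal cone to the epigraph of $\psi$ at $(y,\psi(y))$ is $\mathbb R_+(\partial\psi(y)\times\{-1\})$.*

## 3. Rates of convergence

The following conventions apply in this section.

- $B$ and $m$ are as in Lemma 2.1, and $x^*$ is the solution of (1.4).
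- Unless stated otherwise, $0<\gamma<2/\|A\|^2$ and $x_0\in C$.
- The *minimum norm case* is $F=I$, $\mu=1$, $V=0$. There $B=I$, $m=1$, and any $x_0\in H_1$ is allowed.

We begin with upper bounds. The first is the counterpart of [2, Theorem 3.5] for the present algorithms.

**Proposition 3.1.** *Assume (1.6). Let $\{x_n\}$ be generated by (1.3) or (1.5), where $\alpha_n\in[0,1]$ and $\alpha_n=c/n$ for large $n$, with $c\ge1/m$. Then*
$$\|x_n-x^*\|=O\big(n^{-\theta/(4-2\theta)}\big).$$

*Proof.* Put $u=-Bx^*$, $v_n=x_n-\alpha_nBx_n$ and $D_n=D(v_n)$. Lemma 2.1 gives
$$\|x_{n+1}-x^*\|\le\|v_n-x^*\|\le(1-m\alpha_n)\|x_n-x^*\|+\alpha_n\|u\|,$$
so $\{x_n\}$, $\{v_n\}$ and $\{D_n\}$ are bounded. It also gives
$$\|v_n-x^*\|^2\le(1-m\alpha_n)^2\|x_n-x^*\|^2+2\alpha_n\langle u,v_n-x^*\rangle .$$
By (1.4), and by (1.6) at $x_{n+1}$, we have $\langle u,v_n-x^*\rangle\le\|u\|\,d(v_n,\Gamma)=O(D_n^\theta)$. Lemma 2.3 and Young's inequality now yield, for large $n$,
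$$\|x_{n+1}-x^*\|^2+\frac{\nu_0}2D_n^2\le\Big(\frac{n-1}n\Big)^2\|x_n-x^*\|^2+O\big(n^{-2/(2-\theta)}\big).$$
Multiplying by $n^2$ and summing, we obtain
$$N^2\|x_{N+1}-x^*\|^2+\frac{\nu_0}2\sum_{n\le N}n^2D_n^2=O\big(N^{2-\theta/(2-\theta)}\big).\tag{3.1}$$
This contains the assertion. □

For $\theta=1$, the bound for (1.5) can be strengthened. The result resembles the rate $o(\sqrt t)$ of linear Tikhonov regularization under a source condition [7].

**Theorem 3.2.** *Assume (1.6) with $\theta=1$. Let $\{x_n\}$ be generated by (1.5), with $\{\alpha_n\}$ as in Proposition 3.1. Then*
$$\sum_nn^2\|x_{n+1}-x_n\|^2<\infty,\qquad\sum_n\|x_n-x^*\|^2<\infty,\qquad\|x_n-x^*\|=o(n^{-1/2}).$$

*Proof.* Keep the preceding notation. For large $n$, set
$$g_n=\frac{x_{n+1}-x_n}{\alpha_n},\quad w_n=\frac{v_n-x_{n+1}}{\alpha_n},\quad\zeta_n=\frac{(I-P_Q)Av_n}{\alpha_n},\quad y_n=\zeta_n-Aw_n .$$
Thus $g_n+w_n=-Bx_n$. We write $\Delta w_n=w_n-w_{n-1}$, and similarly for the other sequences.

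**Step 1.** We compare consecutive iterations. We have
$$w_n-\gamma A^*\zeta_n\in N_C(x_{n+1}),\qquad\zeta_n\in N_Q(Ax_{n+1}-\alpha_ny_n).$$
Apply (2.1) to both inclusions at the indices $n$ and $n-1$, and add $\gamma$ times the second inequality to the first. Since $\alpha_{n-1}/\alpha_n=n/(n-1)$, this gives
$$\langle\Delta w_n,g_n\rangle\ge\gamma\langle\Delta\zeta_n,\Delta y_n\rangle-\frac\gamma{n-1}\langle\Delta\zeta_n,y_{n-1}\rangle .$$
With $\nu=\gamma(2-\gamma\|A\|^2)>0$, we have $2\gamma\langle\Delta\zeta_n,\Delta y_n\rangle\ge\nu\|\Delta\zeta_n\|^2-\|\Delta w_n\|^2$. Therefore
$$\|g_n\|^2+\nu\|\Delta\zeta_n\|^2\le\|g_n+\Delta w_n\|^2+\frac{2\gamma}{n-1}\langle\Delta\zeta_n,y_{n-1}\rangle.\tag{3.2}$$
Moreover, $\alpha_{n-1}(g_n+\Delta w_n)=(I-\alpha_{n-1}B)x_n-(I-\alpha_{n-1}B)x_{n-1}$. By Lemma 2.1,
$$\|g_n+\Delta w_n\|\le\frac{n-2}{n-1}\|g_{n-1}\|.\tag{3.3}$$

**Step 2.** We show that $\sum\|g_n\|^2<\infty$. Write
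$$y_{n-1}=(\zeta_{n-1}-Au)+A(g_{n-1}+Bx_{n-1}-Bx^*).$$
Proposition 3.1 gives $\|Bx_{n-1}-Bx^*\|^2=O(1/n)$. Hence, by Young's inequality,
$$\begin{aligned}2\gamma\langle\Delta\zeta_n,y_{n-1}\rangle\le{}&\gamma\|\zeta_n-Au\|^2-\gamma\|\zeta_{n-1}-Au\|^2\\&+\nu(n-1)\|\Delta\zeta_n\|^2+O\big(n^{-1}\|g_{n-1}\|^2+n^{-2}\big).\end{aligned}$$
Let $E_n=(n-1)\|g_n\|^2-\gamma\|\zeta_n-Au\|^2$. Multiplying (3.2) by $n-1$ and using (3.3), we find for large $n$ that
$$E_n-E_{n-1}+\tfrac12\|g_{n-1}\|^2\le O(n^{-2}).$$
Now $\|\zeta_n\|=O(nD_n)$, and (3.1) with $\theta=1$ gives $\liminf nD_n<\infty$. So $E_n$ is bounded below along a subsequence, and summation proves the claim.

**Step 3.** Step 2 is the first assertion. Since $\|x_n-x^*\|\le\sum_{k\ge n}\|x_{k+1}-x_k\|$, the second follows from Lemma 2.4, and the third from the Cauchy–Schwarz inequality. □

Next, we turn to lower bounds. Let $\mathcal J$ be a nonempty compact subset of $[0,\frac12]\times[0,1]\times[0,1]$, and define
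$$\psi(a,b)=\max\big\{k(1-b-ra-s):(k,r,s)\in\mathcal J\cup\{(1,1,0)\}\big\}.$$
Consider the SFP with
$$C=H_1=\mathbb R^2,\quad H_2=\mathbb R^3,\quad Ax=(x,0),\quad Q=\{(x,z):z\ge\psi(x)\}.\tag{3.4}$$
Here $\|A\|=1$. We only use sets $\mathcal J$ for which
$$\Gamma=\{(a,b):b\ge1,\ a+b\ge1\},\tag{3.5}$$
so that the minimum norm solution is $x^*=(0,1)$.

Since $P_C=I$, the algorithms (1.3) and (1.5) coincide. We take the minimum norm case and allow the step size to vary:
$$x_{n+1}=U_{\gamma_n}[(1-\alpha_n)x_n],\qquad\gamma_n\in[0,2],\quad\alpha_n\in[0,1],\quad\sum_n\alpha_n=\infty.\tag{3.6}$$
The factor $1-\alpha_n$ cannot change the direction of $x_n$. It therefore suffices to make the CQ steps turn slowly towards $x^*$.

**Proposition 3.3.** *Assume (3.4) and (3.5), and let $0<\rho_N\to0$. Suppose that the following holds for all large $N$.*

> (H) *If $(k,r,s)\in\mathcal J$ is active at $y=(a,b)$, where $\psi(y)>0$, $r\le\rho_N$ and $0\le a\le\rho_N$, then $k\psi(y)\le1/(8N)$.*

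*Then every sequence (3.6), with any $x_0\in\mathbb R^2$, satisfies $\|x_N-x^*\|\ge\rho_N/3$ for all large $N$.*

*Proof.* Let $v=(a,b)$. If $\psi(v)\le0$, then $U_\gamma v=v$. Otherwise, Lemma 2.5 gives $P_QAv=(y,\psi(y))$ with $\psi(y)>0$, and
$$U_\gamma v=v+\gamma(y-v),\qquad y-v=\sum_j\lambda_j(r_j,1),\qquad\lambda_j=\pi_jk_j\psi(y).\tag{3.7}$$
Here the finitely many triples $(k_j,r_j,s_j)$ are active at $y$, and the weights $\pi_j>0$ have sum $1$. Write $y=(a',b')$ and $\Lambda=\sum_j\lambda_j\le\psi(y)$.

If a triple $(k,r,s)\in\mathcal J$ is active at $y$, then $2\psi(y)\le1-b'-ra'\le\psi(y)+(1-r)a'$. In that case,
$$\psi(y)\le a'.\tag{3.8}$$

**Step 1.** We show that either $\liminf\|x_n-x^*\|>0$, or $x_n=(a_n,b_n)$ has $a_n>0$ for infinitely many $n$.

Suppose that $a\le0$. If a triple of $\mathcal J$ occurred in (3.7), we would have $\Lambda<\psi(y)\le a'\le a+\Lambda$, which is impossible. So $U_\gamma v-v$ is a multiple of $(1,1)$.

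Consequently, if $a_n\le0$ for all large $n$, then eventually $b_{n+1}-a_{n+1}=(1-\alpha_n)(b_n-a_n)$, and so $b_n-a_n\to0$. Since $b-a=1$ at $x^*$, the claim follows.

**Step 2.** For $\omega>0$, let $W_\omega=\{(a,b):a\ge0,\ a\ge\omega b\}$. These convex cones grow as $\omega$ decreases. Fix $N$ so large that (H) holds and $\rho:=\rho_N\le1/4$. We show that
$$U_\gamma(W_\omega)\subset W_{(1-\frac1{2N})\omega},\qquad0<\omega\le\rho,\quad0\le\gamma\le2.\tag{3.9}$$

Let $v\in W_\omega$ with $\psi(v)>0$. By convexity, it suffices to treat $U_2v=(a'',b'')$. We have $a''\ge a'\ge a\ge0$. Hence $\psi(y)\le1-b'$, and so $b''=b'+\Lambda\le1$. If $a'\ge\rho$, it follows that $U_2v\in W_\omega$. The same conclusion follows from (3.7) if every $r_j\ge\omega$.

In the remaining case, $a'<\rho$ and some $r_j<\omega$. All triples with $r_j<\omega$ belong to $\mathcal J$. By (3.8) and (H),
$$b''\ge b'\ge1-a'-\psi(y)\ge\tfrac12,\qquad\Lambda_0:=\sum_{r_j<\omega}\lambda_j\le\frac1{8N}.$$
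Therefore
$$a''\ge\omega b+2\omega(\Lambda-\Lambda_0)=\omega(b''-2\Lambda_0)\ge\Big(1-\frac1{2N}\Big)\omega b'',$$
which proves (3.9).

**Step 3.** By Step 1, we may suppose that $a_{n_0}>0$ for some $n_0$. Then $x_{n_0}\in W_{\rho_N}$ for all large $N$. Multiplication by $1-\alpha_n$ preserves each cone, and $(1-\frac1{2N})^N\ge\frac12$. So (3.9) gives $x_N\in W_{\rho_N/2}$. The distance from $(0,1)$ to this cone is at least $\rho_N/3$. □

**Theorem 3.4.**

(i) *Let $\{\varepsilon_n\}$ be positive and nonincreasing, with $\sum\varepsilon_n^2<\infty$. There is a problem (3.4) with a Slater point such that every sequence (3.6) satisfies*
$$\|x_n-x^*\|\ge\varepsilon_n\quad\text{for all large }n.$$

(ii) *Let $0<\theta<1$. There are a problem (3.4) satisfying (1.6) and a constant $c_\theta>0$ such that every sequence (3.6) satisfies*
$$\|x_n-x^*\|\ge c_\theta\,n^{-\theta/(4-2\theta)}\quad\text{for all large }n.$$

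*In both parts, the starting point is arbitrary.*

*Proof.* (i) Put $\rho_n=3\varepsilon_n$ and
$$k(r)=\frac14+\sum_{n\ge1}\min\{r,2\rho_n,\delta\}^2,\qquad0\le r\le1.$$
By dominated convergence, we can choose $\delta\in(0,1)$ so that $k\le\frac12$. The function $k$ is continuous and nondecreasing. Let $\mathcal J=\{(k(r),r,0):0\le r\le1\}$. Then (3.5) holds, and $(0,2)$ is a Slater point because $\psi(0,2)<0$.

Let $\rho=\rho_N\le\delta/2$. The first $N$ terms of the series give $k(2\rho)-k(\rho)\ge3N\rho^2$. In the situation of (H), put $h=1-b-ra>0$. Comparing the active triple with the triple of parameter $2\rho$, we get
$$k(2\rho)\big(h-(2\rho-r)a\big)\le k(r)h.$$
Hence $3N\rho^2h\le\rho^2$, and $k(r)\psi(y)=k(r)^2h\le1/(12N)$. Proposition 3.3 applies.

(ii) Put $q=2/\theta-2>0$ and
$$\mathcal J=\{(\tfrac14t^q,0,t^2):0\le t\le1\}\cup\{(\tfrac12t^q,t,t^2):0\le t\le1\}.$$
Write $\delta=1-b$. The first family gives $\psi(a,b)\ge\frac14(\delta/2)^{1/\theta}$ for $0\le\delta\le2$, by taking $t^2=\delta/2$. It gives $\psi(a,b)\ge\delta/8$ for $\delta\ge2$, by taking $t=1$. Also, $\psi(a,b)\ge\delta-a$. Thus (3.5) holds, and
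$$d\big((a,b),\Gamma\big)\le\max\{0,\delta,\delta-a\}.$$
Since $\psi$ is $\sqrt2$-Lipschitzian, $\psi(x)\le\sqrt3\,d(Ax,Q)$. These inequalities imply (1.6).

Now consider the situation of (H), with $\rho=\rho_N<1$. Let $t>0$ be the parameter of the active triple, and write $\psi(y)=kh$.

- Suppose that the triple is in the first family, so that $h=1-b-t^2$. The left derivative with respect to $t$ is nonnegative, which gives $qh\ge2t^2$. Comparison with the second family at the same $t$ gives $h\le2ta$. Thus $t\le q\rho$ and $h\le2q\rho^2$.
- Suppose that it is in the second family, so that $t\le\rho$ and $h=1-b-ta-t^2$. The derivative with respect to $t$ vanishes, which gives $qh=t(a+2t)\le3\rho^2$.

In both cases, $k\psi(y)=k^2h\le M\rho^{2q+2}$, where $M$ depends only on $\theta$. So (H) holds with $\rho_N=(8MN)^{-1/(2q+2)}$. Finally, $1/(2q+2)=\theta/(4-2\theta)$. □

Combining Theorem 3.4(i) with Lemma 2.2 and Theorem 3.2, applied with $\alpha_n=1/n$, gives an exact criterion.

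**Corollary 3.5.** *For a positive nonincreasing sequence $\{\varepsilon_n\}$, the following are equivalent.*

(a) *$\sum\varepsilon_n^2<\infty$.*

(b) *There is an SFP with a Slater point on which every sequence (1.5), with $B=I$ and admissible parameters, satisfies $\|x_n-x^*\|\ge\varepsilon_n$ for all large $n$.*

The sets in (3.9) are convex cones containing the origin. So the lower bounds also apply to methods that average earlier iterates.

**Corollary 3.6.** *For the problems in Theorem 3.4 and all large $n$, the same lower bounds hold for every point obtained from $0$ by nonnegative linear combinations and at most $n$ applications of mappings $U_\gamma$ with $\gamma\in[0,2]$.*

This covers the algorithms of [6, 14] started at $0$. It also covers Halpern's iteration with anchor $0$ for the alternating projection operator $P_{\mathbb R^2\times\{0\}}P_Q$, which is an instance of the scheme studied in [2].

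Finally, we show that Theorem 3.2 fails for (1.3). As in Hundal's example [10], the sets are generated by points that follow a curve in $\ell^2$. The choice of curve was suggested by the vertical curves of Hausdorff dimension greater than two in the Heisenberg group [1]. No result from these two papers is needed.

**Theorem 3.7.** *Let $0<\gamma<2$. There is an SFP in separable Hilbert spaces, with $\|A\|=1$ and with a Slater point, such that the sequence (1.2) satisfies*
$$\sum_n\|x_n-x^*\|^2=\infty$$
*for every starting point and every nonincreasing $\{\alpha_n\}$ satisfying (C1) and (C2).*

*Proof.* The problem will be a finite product. All factors but one have $A=I$. In these, we place the anchor at a point $u$ instead of $0$, so that the iteration reads
$$x_{n+1}=T[x_n+\alpha_n(u-x_n)],\qquad T=P_CU_\gamma P_C.\tag{3.10}$$
Translating both sets by $-u$ turns (3.10) into (1.2).

**Step 1.** We fix a finite-dimensional model of one iteration. Regard $Y=\mathbb R^3\times\mathbb C$ as a real Euclidean space, and write $\hat\xi$ for the complex coordinate of $\xi\in Y$. Let
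$$\xi_1=(3,3,0;-2+i),\qquad\xi_2=(0,3,-6;1+i),\qquad\xi_3=(0,0,3;1-2i),$$
and let $u=\xi_1+\xi_2+\xi_3$, so that $\hat u=0$.

The $\mathbb R^3$-parts of the $\xi_p$ are linearly independent. Hence there are $w,y_1\in Y$ with $\hat w=0$ and $\hat y_1=1$ such that, with
$$y_2=y_1-\xi_2/\gamma,\qquad y_3=y_1-\xi_2-\xi_3,$$
we have $\langle\xi_p,w\rangle=1$ and $\langle\xi_p,y_p\rangle=0$ for $p=1,2,3$. Direct calculation gives
$$\langle\xi_1,y_3\rangle=-4,\quad\langle\xi_3,y_1\rangle=-5,\quad\langle u,y_1\rangle=\frac{47}\gamma-5>0,\quad\operatorname{Im}\big(\hat\xi_p\overline{\hat y_p}\big)=1\ \ (p=1,2,3).\tag{3.11}$$

**Step 2.** We embed rotated copies of $Y$ in the real Hilbert space $H=\mathbb R\times\mathbb R^3\times\ell^2(\mathbb C)$. By (3.11), we can fix $\beta\in(\frac12,1)$ so close to $1$ that
$$\operatorname{Re}\big(\hat\xi_p\overline{\hat y_p}\,e^{-i\beta\pi/2}\big)>\tfrac12,\qquad p=1,2,3.$$
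For $|z|\le1$, expand $1-(1-z)^\beta=\sum_{\ell\ge1}d_\ell z^\ell$. The coefficients $d_\ell$ are positive and have sum $1$. Put $\varphi_k=-k^{1-1/\beta}$, and define linear isometries $J_k:Y\to H$ by
$$J_k(b;z)=\Big(0,\ b,\ \big(z\sqrt{d_\ell}\,e^{i\ell\varphi_k}\big)_{\ell\ge1}\Big).$$
The vectors $J_ku$ and $J_kw$ do not depend on $k$, and we denote them by $u$ and $w$. We have
$$\langle J_k\xi,J_jy\rangle=\langle\xi,y\rangle-\operatorname{Re}\Big[\hat\xi\,\overline{\hat y}\,\big(1-e^{i(\varphi_k-\varphi_j)}\big)^\beta\Big].$$

For $j<k$, the number $h=\varphi_k-\varphi_j$ is positive and tends to $0$ as $j\to\infty$, uniformly in $k$. Moreover, for a constant $c_\beta>0$,
$$(1-e^{ih})^\beta=\big(2\sin\tfrac h2\big)^\beta e^{-i\beta(\pi-h)/2},\qquad\frac{c_\beta}j\le h^\beta\le\frac{k-j}j .$$

Let $\Xi_p=\{\xi\in Y:\langle\xi,y_p\rangle=0,\ \|\xi-\xi_p\|\le\delta\}$. The formulas above allow us to choose a small $\delta\in(0,1)$, constants $c_0\in(0,1)$ and $c_1>0$, and a large $k_0$ with the following properties. For $\xi\in\Xi_p$ and $j,k\ge k_0$, we have $|\langle\xi,w\rangle-1|\le\frac18$ and
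$$\begin{aligned}\langle J_k\xi,J_jy_p\rangle&\le-c_0/j&&\text{if }j<k,\\\langle J_k\xi,J_jy_p\rangle&\le c_1(j-k)/k&&\text{if }j>k,\\\langle J_k\xi,J_jy_{p'}\rangle&\le-1&&\text{if }\{p,p'\}=\{1,3\}.\end{aligned}\tag{3.12}$$

**Step 3.** We define the sets and identify some of their normals. Put $\varepsilon=c_0/12$, and choose a positive integer $L$ such that
$$2^{-d}(3+2c_1d/\varepsilon)\le\tfrac12\qquad\text{for all }d\ge L.$$
Let $\mathcal K$ consist of the integers $k\ge k_0$ in one residue class modulo $L$. With $f=(1,0,0)\in H$, set
$$r_k=\Big(\frac{\varepsilon2^{-k}}k\Big)^{1/2},\qquad o_k=r_kf+2r_k^2w,\qquad X_k^p(s)=o_k+sJ_ky_p,$$
for $k\in\mathcal K$ and $2^{-k-2}\le s\le2^{-k+1}$.

Let $\mathcal B$ be the closed ball of radius $1/20$ about $-w$. Let $C$ be the closed convex hull of $\mathcal B$ and all the points $X_k^1(s)$ and $X_k^3(s)$. Let $Q$ be the closed convex hull of $\mathcal B$ and all the points $X_k^2(s)$. Then $-w$ is a Slater point.

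We claim that, for $k\in\mathcal K$, $\xi\in\Xi_p$ and $0\le\lambda\le\frac54$, the vector
$$g=J_k\xi-\lambda r_kf\tag{3.13}$$
is normal at $X_k^p(s)$ to $C$ if $p\in\{1,3\}$, and to $Q$ if $p=2$. Indeed,
$$\langle g,X_k^p(s)\rangle=(2\langle\xi,w\rangle-\lambda)r_k^2\ge r_k^2/2,$$
and this value does not depend on $s$. We compare it with the values at the other generators, using (3.12) and $\langle g,o_j\rangle\le3r_j^2$.

- If $j<k$, then $\langle g,X_j^p(s')\rangle\le3r_j^2-2^{-j-2}c_0/j=0$.
- If $j=k+d$ with $d\ge L$, then $\langle g,X_j^p(s')\rangle\le2^{-d}(3+2c_1d/\varepsilon)r_k^2\le r_k^2/2$.
- If $\{p,p'\}=\{1,3\}$, then $\langle g,X_j^{p'}(s')\rangle\le3r_j^2-2^{-j-2}\le0$.
- If $x\in\mathcal B$, then $\langle g,x\rangle\le-\frac78+\|g\|/20<0$, because $\|g\|\le9$.

This proves the claim.

Both sets are closed, so $0\in C\cap Q$. For $x\in C\cap Q$, the claim gives $\langle u,x\rangle=\sum_p\langle J_k\xi_p,x\rangle\le6r_k^2$. Letting $k\to\infty$, we conclude that $P_{C\cap Q}u=0$. Thus the solution sought by (3.10) is $0$.

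**Step 4.** We compute fixed points for constant parameters. For large $k\in\mathcal K$ and $2^{-k-1}<t\le2^{-k}$, let
$$s=s_k(t)=t\,\frac{\langle u-2r_k^2w,\,y_1\rangle}{\langle u+ty_3,\,y_1\rangle}.$$
As $k\to\infty$, both $s_k(t)/t$ and $s_k'(t)$ tend to $1$, uniformly in $t$. For $\bar x=X_k^3(s)$, we have
$$\bar x+t(u-\bar x)-X_k^1(s)=s\Big(J_k\xi-\frac ts\,r_kf\Big),\qquad\xi=\frac ts\big(u-2r_k^2w-sy_3\big)-\xi_2-\xi_3 .$$
The choice of $s$ gives $\langle\xi,y_1\rangle=0$, and $\xi\to\xi_1$ as $k\to\infty$. So, for large $k$, this difference is a positive multiple of a vector (3.13). Hence $P_C[\bar x+t(u-\bar x)]=X_k^1(s)$.

Next, $X_k^1(s)-X_k^2(s)=(s/\gamma)J_k\xi_2$, so $P_QX_k^1(s)=X_k^2(s)$. It follows that $U_\gamma X_k^1(s)=\bar x+sJ_k\xi_3$, whose projection onto $C$ is $\bar x$. Therefore
$$\bar x=T[\bar x+t(u-\bar x)].\tag{3.14}$$

**Step 5.** We bound the errors from below while $\alpha_n$ lies in one dyadic interval. The set
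$$I_k=\{n:2^{-k-1}<\alpha_n\le2^{-k}\}$$
is a finite interval of integers, possibly empty. For large $k\in\mathcal K$ and $n\in I_k$, put $\bar x_n=X_k^3(s_k(\alpha_n))$. By (3.14),
$$\|x_{n+1}-\bar x_n\|\le(1-\alpha_n)\|x_n-\bar x_n\|.$$
We have $\|\bar x_n-o_k\|=O(2^{-k})$. Since $\{\alpha_n\}$ is monotone, the total variation of $\bar x_n$ over $I_k$ is also $O(2^{-k})$. Thus, if $n$ and $n'=n+2^{k-3}$ both lie in $I_k$, then
$$\|x_{n'}-o_k\|\le e^{-1/16}\|x_n-o_k\|+O(2^{-k}).$$

Now $\|o_k\|\ge r_k$ and $2^{-k}=o(r_k)$. It follows that $\|x_n\|+\|x_{n'}\|\ge r_k/20$ for large $k$. Summing over all such pairs, we find $c_2>0$ such that
$$\sum_{n\in I_k}\|x_n\|^2\ge\frac{c_2}k\max\Big\{0,\ 2^{-k}|I_k|-\frac18\Big\}\qquad\text{for large }k\in\mathcal K.\tag{3.15}$$

**Step 6.** We assemble the problem. Take the product of the $L$ translated problems, one for each residue class, and the planar problem (3.4) with $\mathcal J=\{(\frac12,0,0)\}$. The product has $\|A\|=1$ and a Slater point, and (1.2) acts separately on its factors.

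Suppose that $\sum\|x_n-x^*\|^2<\infty$. Every large $k$ belongs to one of the residue classes. So (3.15) and Kronecker's lemma give
$$\sum_{n<2^K}\alpha_n\le1+\sum_{0\le k<K}2^{-k}|I_k|\le\frac K8+o(K).\tag{3.16}$$

In the planar factor, Step 1 of Proposition 3.3 provides $n_0$ with $a_{n_0}>0$ and $\alpha_{n_0}\le\frac12$. By (3.7), $a_{n+1}\ge(1-\alpha_n)a_n$. Hence
$$a_N\ge a_{n_0}\exp\Big(-2\sum_{n<N}\alpha_n\Big),\qquad N\ge n_0.$$
The right side is nonincreasing and square summable, so it is $o(N^{-1/2})$. Thus $\sum_{n<N}\alpha_n\ge\frac14\log N$ for large $N$. Taking $N=2^K$ contradicts (3.16), because $\frac14\log2>\frac18$. □

**Remark 3.8.** On the problem of Theorem 3.7, deleting the inner projection and taking $\alpha_n=1/n$ gives square summable errors, by Theorem 3.2. For (1.3) itself under Slater's condition, Proposition 3.1 and Theorem 3.4(i) show that the optimal worst-case exponent is $1/2$. We have not found an exact criterion like Corollary 3.5 for (1.3). Nor do we know whether Theorem 3.7 extends to nonmonotone parameters or to finite dimensions.
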